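# A short proof of the smoothness of low order ANOVA terms of two-stage integrands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider integrands of linear two-stage stochastic programs with a product density, under the usual feasibility and moment assumptions and the geometric condition of Heitsch, Leövey and Römisch. We give a short proof that the second order ANOVA approximation belongs to the mixed Sobolev space, provided that the integrand is square integrable and at least three marginal densities are bounded. The proof rests on one estimate for the probability of crossing a kink, and needs no smoothness of the densities. Examples show that neither proviso can be deleted, even for infinitely differentiable densities.

## Introduction

- Integrands $f$ of two-stage programs have kinks, and so escape the standard error analysis of Quasi-Monte Carlo (QMC) methods. The main theorem of the source [0] says that their second order ANOVA approximation $f^{(2)}$ nevertheless lies in $\mathcal W^{(1,\dots,1)}_{2,\rho,\mathrm{mix}}$. It assumes conditions (A1)–(A4) below and marginal densities in $C^1(\mathbb R)$.

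- The closest earlier work treats

  (a) a single kink or jump along a smooth hypersurface (Griebel-Kuo-Sloan 13, Griewank-Kuo-Leövey-Sloan 18),

  (b) convex piecewise linear integrands (Römisch 13, Heitsch-Leövey-Römisch 16),

  (c) piecewise linear-quadratic integrands (Leövey-Römisch 15, the journal counterpart of [0]) and mixed-integer models (Leövey-Römisch 21).

- The known argument for two-stage integrands orders the points where a coordinate line passes from one polyhedron to the next. It writes the integral along the line as a sum of integrals with variable limits, and differentiates this sum twice. It must also account for changes in the list of polyhedra as the line moves.

- We use none of these steps. The gradients of $f$ at two nearby points are close unless a kink hyperplane separates the points, and separation has small probability. Taking expectations gives inequality (4), from which the theorem follows.

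- The ingredients are classical. Differentiation of expected recourse under the integral sign is in (Kall 76). As we recall them, (Wang 85, Schultz 93) use probabilities of thin strips to obtain Lipschitz properties in the first-stage decision. Here that idea is applied to the ANOVA projections.

- **Scope.** Read literally, the statement in [0] is false. It can fail if $d=2$, if $f$ is not square integrable, or if a $C^1$ density is unbounded (Examples 1–3). The formulas in and after that statement presuppose $d\ge3$ and $f\in L_{2,\rho}$. With these understood, and with $C^1(\mathbb R)$ read as a space of bounded functions, our theorem contains it. Our theorem is then stronger: only three densities need be bounded, and none need be continuous.

## ANOVA decomposition and mixed Sobolev spaces

Let $D=\{1,\dots,d\}$, and let $\rho(\xi)=\prod_{j\in D}\rho_j(\xi_j)$ be a probability density concentrated on a product $\Omega=\prod_{j\in D}\Omega_j$ of open intervals. The main case is $\Omega=\mathbb R^d$. We write $L_{p,\rho}$ for the $L_p$ space of the measure $\rho(\xi)d\xi$, and $\Omega_u=\prod_{j\in u}\Omega_j$.

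For $f\in L_{1,\rho}$ and $u\subseteq D$, the projection $P_{-u}f$ is obtained by integrating out each $\xi_j$, $j\notin u$, against $\rho_j$. The ANOVA terms (Kuo-Sloan-Wasilkowski-Woźniakowski 10) and the second order approximation are

$$
f_u=\sum_{v\subseteq u}(-1)^{|u|-|v|}P_{-v}f,\qquad f^{(2)}=\sum_{|u|\le2}f_u. \tag{1}
$$

The space $\mathcal W^{(1,\dots,1)}_{2,\rho,\mathrm{mix}}(\Omega)$ consists of the functions $g$ whose weak derivatives $\partial^vg=(\prod_{j\in v}\partial_j)g$ exist on $\Omega$ and belong to $L_{2,\rho}$ for all $v\subseteq D$.

## Two-stage linear programs and their integrands

Let $P$ be a probability measure on a convex polyhedron $\Xi\subseteq\mathbb R^d$, and fix a first-stage decision $x$. The integrand is

$$
f(\xi)=\langle c,x\rangle+\Phi\big(q(\xi),h(\xi)-T(\xi)x\big),\qquad
\Phi(\eta,t)=\inf\{\langle\eta,\zeta\rangle:W\zeta=t,\ \zeta\ge0\},
$$

where $q,h,T$ are affine in $\xi$ and the matrix $W$ is fixed.

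**Assumptions:**

**(A1)** The second-stage program is primal and dual feasible for every $\xi\in\Xi$.

**(A2)** $P$ has finite second moments.

**(A3)** $P$ has a density $\rho(\xi)=\prod_{j\in D}\rho_j(\xi_j)$. (The continuity required in [0] is not needed.)

If $\Xi=\mathbb R^d$, we take $\Omega=\mathbb R^d$. Otherwise $\Omega$ is the interior of the convex hull of the support of $P$. By (A3) it is a product of open intervals with $P(\Omega)=1$, and $\Omega\subseteq\Xi$.

The last assumption refers to finitely many polyhedral cones $\mathcal K_j$ that cover the primal and dual feasible pairs $(\eta,t)$, and on each of which $\Phi$ is bilinear (Walkup-Wets 69). Such cones exist by elementary linear programming. After redundant equations are deleted, every such pair has an optimal basis $B$. The optimality conditions $W_B^{-1}t\ge0$ and $W^\top W_B^{-\top}\eta_B\le\eta$ define a polyhedral cone, on which $\Phi(\eta,t)=\langle\eta_B,W_B^{-1}t\rangle$.

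Fix any such family of cones and put

$$
\Xi_j=\{\xi\in\Xi:(q(\xi),h(\xi)-T(\xi)x)\in\mathcal K_j\}.
$$

We discard the sets with empty interior. The others still cover $\Omega$, since their union is closed and contains a dense subset of $\Omega$. On the closed polyhedron $\Xi_j$, the function $f$ equals a polynomial $p_j$ of degree at most two. In particular, $f$ is continuous on $\Omega$, and $f\in L_{1,\rho}$ by (A2).

Let $\mathcal H$ be the finite set of hyperplanes spanned by common faces of adjacent sets, that is, by the intersections $\Xi_i\cap\Xi_j$ of dimension $d-1$.

**(A4)** No $H\in\mathcal H$ is parallel to a coordinate axis (geometric condition).

The hyperplanes in $\mathcal H$ cut $\Omega$ into open convex sets, which we call *cells*.

**Lemma:** On each cell, $f$ coincides with one of the polynomials $p_j$.

*Proof.* Remove from the cell all intersections $\Xi_i\cap\Xi_j$ of dimension at most $d-2$. The remainder $G$ is dense in the cell. It is connected, since any two of its points are joined in $G$ by two segments through almost any third point.

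If $\Xi_i$ and $\Xi_j$ share a point of $G$, their intersection has dimension $d$, so $p_i=p_j$. Thus each point of $G$ determines one polynomial. This polynomial is locally the same because the $\Xi_j$ are closed, and hence it is the same throughout $G$. Continuity extends the identity to the cell. ∎

## ANOVA terms of two-stage integrands

Let $\emptyset\ne u\subsetneq D$ and choose $k\notin u$. Write $\xi=(y,s,z)$, where $y$ collects the variables in $u$, $s=\xi_k$, and $z$ collects the remaining variables, if any. Let $S$ and $Z$ be independent, with the distributions of $s$ and $z$ under $P$. Then $P_{-u}f$ is the function

$$
F(y)=\mathbb E\,f(y,S,Z)\qquad(y\in\Omega_u).
$$

By (A4), each $H\in\mathcal H$ has an equation $s=\alpha_H(y)+\beta_H(z)$. Here $\beta_H$ is linear, and $\alpha_H$ is affine with nonzero partial derivatives. Put

$$
w_H(t)=\mathbb E\big[(1+|Z|)\,\rho_k(t+\beta_H(Z))\big].
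$$

Tonelli's theorem gives, for every interval $I$,

$$
\mathbb E\big[(1+|Z|)\,\mathbf 1_{\{S-\beta_H(Z)\in I\}}\big]=\int_Iw_H(t)\,dt. \tag{2}
$$

So $w_H$ is integrable over $\mathbb R$. By its definition, it is bounded if $\rho_k$ is bounded.

Below, $C$ denotes constants that do not depend on the points considered.

**Proposition:** Assume (A1)–(A4). Then $F\in C^1(\Omega_u)$ and $|\nabla F(y)|\le C(1+|y|)$. All weak second order derivatives of $F$ exist and satisfy, almost everywhere,

$$
|\partial_j\partial_iF(y)|\le C+C(1+|y|)\sum_{H\in\mathcal H}w_H(\alpha_H(y)). \tag{3}
$$

*Proof.* The finitely many gradients $\nabla p_j$ are affine, hence Lipschitz and bounded by $C(1+|\xi|)$. Splitting a segment into pieces lying in the sets $\Xi_j$ gives

$$
|f(\xi)-f(\xi')|\le C(1+|\xi|+|\xi'|)\,|\xi-\xi'|\qquad(\xi,\xi'\in\Omega).
$$

For every fixed $y$, the point $(y,S,Z)$ almost surely lies in a cell, because $S$ has a density. Dominated convergence of the difference quotients yields

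$$
\nabla F(y)=\mathbb E\,\nabla_yf(y,S,Z),\qquad\text{and so}\qquad|\nabla F(y)|\le C(1+|y|).
$$

Now fix $y,y'\in\Omega_u$ and compare the gradients of $f$ at $(y,S,Z)$ and $(y',S,Z)$. Almost surely one of two cases occurs.

- The points lie in the same cell. By the Lemma, the gradients differ by at most $C|y-y'|$.
- Some $H\in\mathcal H$ separates the points, so $S-\beta_H(Z)$ lies between $\alpha_H(y)$ and $\alpha_H(y')$. Then $|S|\le C(1+|y|+|y'|+|Z|)$. Hence both gradients are bounded by $C(1+|y|+|y'|)(1+|Z|)$.

Taking expectations and using (2), we obtain

$$
|\nabla F(y)-\nabla F(y')|\le C|y-y'|+C(1+|y|+|y'|)\sum_{H\in\mathcal H}\left|\int_{\alpha_H(y)}^{\alpha_H(y')}w_H(t)\,dt\right|. \tag{4}
$$

As each $w_H$ is integrable, $\nabla F$ is continuous, and it is absolutely continuous on every compact segment in $\Omega_u$.

Put $y'=y+\varepsilon e_j$ in (4), divide by $|\varepsilon|$ and let $\varepsilon\to0$. Lebesgue's differentiation theorem gives (3) for the pointwise derivative, almost everywhere. The right-hand side of (3) is locally integrable, because $w_H$ is integrable and $\alpha_H$ is affine and nonconstant. Integration by parts along lines in direction $e_j$ and Fubini's theorem now show that this pointwise derivative is the weak derivative. ∎

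**Theorem:** Assume (A1)–(A4), and let $f$ be the two-stage integrand.

(a) Every ANOVA term $f_u$ with $u\ne D$ is continuously differentiable on $\Omega$, has first order derivatives in $L_{2,\rho}$, and has all weak derivatives of second order.

(b) These second order derivatives belong to $L_{2,\rho}$ if $\rho_k$ is bounded for some $k\notin u$.

(c) If $f\in L_{2,\rho}$ and at least three of the densities $\rho_1,\dots,\rho_d$ are bounded, then

$$
f^{(2)}\in\mathcal W^{(1,\dots,1)}_{2,\rho,\mathrm{mix}}(\Omega).
$$

*Proof.* By (1), $f_u$ is a linear combination of a constant and the projections $P_{-v}f$ with $\emptyset\ne v\subseteq u$. The Proposition applies to all of them with the same $k\notin u$. Their first order derivatives are bounded by $C(1+|\xi|)$. If $\rho_k$ is bounded, (3) gives the same bound for their second order derivatives. Since $1+|\xi|\in L_{2,\rho}$ by (A2), this proves (a) and (b).

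For (c), let $|u|\le2$. One of the three bounded densities has its index outside $u$. By (a) and (b), $\partial^vf_u\in L_{2,\rho}$ for $\emptyset\ne v\subseteq u$. If $v\not\subseteq u$, then $\partial^vf_u=0$. Finally, $f_u\in L_{2,\rho}$ by (1) and Jensen's inequality. Summing over $|u|\le2$ proves (c). ∎

**Remark 1:** The condition $f\in L_{2,\rho}$ holds if $P$ has finite fourth moments. It follows from (A2) alone if $q$ is deterministic, since $f$ is then piecewise affine. It was used only to obtain $f^{(2)}\in L_{2,\rho}$, so it may be replaced by this necessary condition.

**Remark 2:** If $\Omega\ne\mathbb R^d$, the integrand may be infinite outside $\Xi$. Under the hypotheses of (c), $f^{(2)}$ still has an extension in $\mathcal W^{(1,\dots,1)}_{2,\rho,\mathrm{mix}}(\mathbb R^d)$. Indeed, each $f_u$ with $1\le|u|\le2$ belongs to $W^{2,\infty}$ on every bounded open box in $\Omega_u$. Every $W^{2,\infty}$ function on such a box extends to a $W^{2,\infty}$ function on the whole space (Stein 70, Chapter VI, Theorem 5). A partition of unity gives an extension of $f_u$ in $W^{2,\infty}_{\mathrm{loc}}(\mathbb R^{|u|})$. The weighted norms do not change, since $P(\Omega)=1$.

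## Examples

**Question:** Can the hypotheses in (c) be omitted if the densities are smooth?

**Answer:** No. Let $\Xi=\mathbb R^d$, $\sigma=\xi_1+\dots+\xi_d$ and $\kappa\in\{0,1\}$, and take

$$
W=(1,-1),\quad c=0,\quad T=0,\quad h(\xi)=\sigma,\quad q(\xi)=(1+\kappa\sigma,\,1-\kappa\sigma).
$$

For $\eta_1+\eta_2\ge0$ we have $\Phi(\eta,t)=\eta_1\max\{t,0\}+\eta_2\max\{-t,0\}$. Hence

$$
f=|\sigma|+\kappa\sigma^2 .
$$

The two polyhedra are $\{\sigma\ge0\}$ and $\{\sigma\le0\}$, so (A1) and (A4) hold. In each example below, the densities are positive, infinitely differentiable and have finite second moments. Yet $f^{(2)}\notin\mathcal W^{(1,\dots,1)}_{2,\rho,\mathrm{mix}}(\mathbb R^d)$.

**Example 1 (dimension two):** Let $d=2$ and $\kappa=0$, with normal densities. Then $f^{(2)}=f=|\xi_1+\xi_2|$. Its mixed distributional derivative is a nonzero measure concentrated on a line, and so is not a function.

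**Example 2 (no square integrability):** Let $d=3$, $\kappa=1$ and $\rho_j(s)=\frac2\pi(1+s^2)^{-2}$. The polynomial $\sigma^2$ is a sum of functions of at most two variables. Therefore $f^{(2)}=\sigma^2+|\sigma|^{(2)}$. The second summand lies in $L_{2,\rho}$, because $|\sigma|$ does. The first does not, because the fourth moments are infinite.

**Example 3 (one unbounded density):** Let $d=3$ and $\kappa=0$, and let $\rho_1=\rho_2=\varphi$ be the standard normal density. Choose a $C^\infty$ probability density $\psi$ supported in $[0,1]$ and put

$$
\rho_3(t)=\tfrac12\varphi(t)+\sum_{n\ge2}2^{-n}\lambda_n\,\psi(\lambda_n(t-n)),\qquad\lambda_n=e^{(n+1)^2}.
$$

The $n$th summand has mass $2^{-n}$ and support in $[n,n+1]$. So $\rho_3$ is a smooth density with finite moments of all orders, and $f\in L_{2,\rho}$.

The only projection in $f^{(2)}$ that depends on both $\xi_1$ and $\xi_2$ is $P_{-\{1,2\}}f$. Thus

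$$
\partial_1\partial_2f^{(2)}=\partial_1\partial_2\int|\xi_1+\xi_2+s|\,\rho_3(s)\,ds=2\rho_3(-\xi_1-\xi_2).
$$

Since $-\xi_1-\xi_2$ is normal with mean zero and variance 2,

$$
\|\partial_1\partial_2f^{(2)}\|_{2,\rho}^2=\frac2{\sqrt\pi}\int\rho_3(t)^2e^{-t^2/4}\,dt
\ge\frac{2\|\psi\|_{L_2}^2}{\sqrt\pi}\sum_{n\ge2}4^{-n}e^{3(n+1)^2/4}=\infty .
$$

## Conclusions

- Under (A1)–(A4), inequality (4) gives weak second order derivatives for all ANOVA terms except the highest one. The densities need no regularity.
- If $f$ is square integrable and three marginal densities are bounded, then $f^{(2)}$ belongs to the mixed Sobolev space. Smoothness of the densities can replace neither condition.
- The argument stops at derivatives of second order, which is all the main theorem requires. The higher order differentiability and the QMC error estimates discussed in [0] are not treated here.

## References

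[0] The source: lecture slides on Quasi-Monte Carlo methods for linear two-stage stochastic programs, Theorem in the section "ANOVA decomposition of two-stage integrands".

M. Griebel, F. Y. Kuo, I. H. Sloan: The smoothing effect of integration in $\mathbb R^d$ and the ANOVA decomposition, *Math. Comp.* 82 (2013), 383–400; corrigendum, 86 (2017), 1847–1854.

A. Griewank, F. Y. Kuo, H. Leövey, I. H. Sloan: High dimensional integration of kinks and jumps – smoothing by preintegration, *J. Comput. Appl. Math.* 344 (2018), 259–274; arXiv:1712.00920.

H. Heitsch, H. Leövey, W. Römisch: Are Quasi-Monte Carlo algorithms efficient for two-stage stochastic programs?, *Comput. Optim. Appl.* 65 (2016), 567–603; arXiv:1306.3815.

P. Kall: *Stochastic Linear Programming*, Springer, 1976.

F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski, H. Woźniakowski: On decompositions of multivariate functions, *Math. Comp.* 79 (2010), 953–966.

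H. Leövey, W. Römisch: Quasi-Monte Carlo methods for linear two-stage stochastic programming problems, *Math. Program.* 151 (2015), 315–345.

H. Leövey, W. Römisch: Quasi-Monte Carlo methods for two-stage stochastic mixed-integer programs, *Math. Program.* 190 (2021), 361–392.

W. Römisch: ANOVA decomposition of convex piecewise linear functions, in *Monte Carlo and Quasi-Monte Carlo Methods 2012*, Springer, 2013.

R. Schultz: Continuity properties of expectation functions in stochastic integer programming, *Math. Oper. Res.* 18 (1993), 578–589.

E. M. Stein: *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

D. W. Walkup, R. J.-B. Wets: Lifting projections of convex polyhedra, *Pacific J. Math.* 28 (1969), 465–475.

J. Wang: Distribution sensitivity analysis for stochastic programs with complete recourse, *Math. Program.* 31 (1985), 286–297.
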